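# A Pivoting Algorithm for a Class of Second-order Cone Programming without Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu defined a pivot for second-order cone programming (SOCP) problems with one cone whose axis variable does not occur in the equality constraints. He proved that a limit point of his algorithm is optimal if it is nondegenerate. We show that his procedure can fail otherwise. We then remove the assumption by adding a dummy coordinate to each cone, reflections of the cone coordinates, and basis exchanges that do not move the point. For any number of cones of this type and any feasible initial dictionary, our algorithm either detects unboundedness or decreases the objective to the optimal value. Given a bound $M$ on the initial gap and on the size of an optimal solution, it reaches accuracy $\epsilon$ in $O(r\log(2+M/\epsilon))$ rounds, where $r$ is the total dimension of the cones. A round is a finite, possibly exponentially long, run of simplex-type pivots followed by at most one nonlinear pivot. For a general SOCP problem with a bounded feasible region and a strictly feasible starting point, a variant with interior iterates needs polynomially many pivots in total.

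**Key words:** Second-order Cone Programming, Pivot, Degeneracy, Linear Convergence

## 1. Introduction

In second-order cone programming (SOCP), a linear function is minimized subject to linear equations and second-order cone constraints. Interior-point methods solve such problems to any accuracy in polynomially many iterations (Monteiro and Tsuchiya [15]). Much less is known about counterparts of the simplex method of linear programming (LP).

Muramatsu [16] introduced dictionaries and pivots for a class of problems with one cone. As in the convex simplex method of Zangwill [19], a pivot minimizes the objective along one column of the dictionary. His main result [16, Theorem 9] assumes dual feasibility. It says that a limit dictionary of the maximum decrease strategy is optimal, provided that its basic linear variables are positive and its cone variable is nonzero. These conditions concern the unknown limit, and no rate is given. Degeneracy resolution and wider problem classes are left open there.

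Several other methods have appeared since. For one cone, Erdoğan and Iyengar [7] solve active-set subproblems in closed form, and Atamtürk and Gómez [1] solve a sequence of quadratic programs. For several cones, there are the semi-infinite simplex method of Hayashi, Okuno and Ito [10], the active-set method of Goldberg and Leyffer [9], and the method of Luo and Wächter [14], which is locally quadratically convergent on nondegenerate instances. One can also apply the simplex method to the polyhedral approximation of Ben-Tal and Nemirovski [2], whose dimension grows with the accuracy. We know of no published pivoting method for several cones whose number of pivots per digit is bounded in terms of the dimensions alone.

In this paper, we prove three results.

- For Muramatsu's class, extended to any number of cones, a modified procedure converges to the optimal value from every feasible dictionary, or detects unboundedness (Theorem 6). No nondegeneracy, dual feasibility or boundedness is assumed. Given a bound on the initial gap and on an optimal solution, it needs $O(r)$ nonlinear pivots per digit, where $r$ is the total dimension of the cones. The number of other pivots per digit has a bound that is exponential but depends only on the dimensions.
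- The same per-digit bounds hold for general SOCP with a bounded feasible region, starting in the interior of the cones (Theorem 7).
- If the starting point of such a problem is strictly feasible and the nonnegative variables are treated as cones, the total number of pivots is $O(L^2\log L)$ per digit, where $L$ is the number of variables (Theorem 9).

The iterates in the last result are interior points, so it says nothing about the edge-following simplex method. None of the results improves the arithmetic complexity of interior-point methods.

We borrow several ideas. The dummy coordinate is the hyperboloid approximation of Eyster, White and Wierwille [8]. Pricing with intervals of slopes comes from the fortified descent of Rockafellar [17], and the least-index rule is due to Bland [3]. Section 7 uses a multiplicative barrier in the spirit of Iri and Imai [11]. Section 8 uses bases of nearly maximal volume [5, 13], which Schork and Gondzio [18] employ in an interior-point method. Polynomially many steps along circuits are known to suffice for LP and network flows [4, 6]. The ingredients we believe to be new are the termination argument of Lemma 3 and the update of the dummy coordinates in Section 6.

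The paper is arranged as follows. Section 2 defines the dictionary. Section 3 describes the subproblems and two obstacles to the original procedure. Section 4 gives the pivoting rule, Section 5 an optimality estimate, and Section 6 the main theorem. Section 7 treats general cones, and Section 8 proves the polynomial bound.

Until Section 6, we consider

$$
\langle P\rangle\ \begin{cases}\text{minimize}& c^Tx+d^Tu+\sum_{k=1}^p u_0^k\\ \text{subject to}& Ax+Ru=b,\quad x\ge 0,\\ &(u_0^k,u^k)\in\mathcal K_{r_k+1}\quad(k=1,\dots,p),\end{cases}
$$

where $\mathcal K_{s+1}=\{(z_0,z)\in\mathbb R\times\mathbb R^s: z_0\ge\|z\|\}$, $x\in\mathbb R^n$, $u=(u^1,\dots,u^p)\in\mathbb R^r$, and $p,r_k\ge1$. The matrix $[A\ R]$ has full row rank $m$. The class of [16] is the case $p=1$. Sums of Euclidean norms under linear constraints are also covered. We put

$$
\mathcal F=\{(x,u):Ax+Ru=b,\ x\ge0\},\qquad f(x,u)=c^Tx+d^Tu+\sum_k\|u^k\|,
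$$

so that $\langle P\rangle$ amounts to minimizing $f$ over $\mathcal F$.

**Notation.** A superscript $k$ denotes the block of a vector belonging to the $k$-th cone. Subscripts select components, rows or columns. For a positive vector $\rho$, we write $\|v\|_\rho=\max_j|v_j|/\rho_j$.

## 2. The Dictionary

Following [16], a *basis* is a pair $B\subseteq\{1,\dots,n\}$, $B'\subseteq\{1,\dots,r\}$ for which $G=(A_B\ R_{B'})$ is invertible. Let $N,N'$ be the complements, and let $D=G^{-1}(A_N\ R_{N'})$. For a *displacement vector* $\tilde u_{N'}$, the equations of $\langle P\rangle$ become the *dictionary*

$$
\begin{aligned}
x_B&=\tilde x_B-D_{BN}x_N-D_{BN'}v_{N'},\\
u_{B'}&=\tilde u_{B'}-D_{B'N}x_N-D_{B'N'}v_{N'},\\
u_{N'}&=\tilde u_{N'}+v_{N'}.
\end{aligned}\tag{1}
$$

Its *basic solution* $(\tilde x,\tilde u)$ is obtained by setting $x_N=0$ and $v_{N'}=0$. The dictionary is *feasible* if $\tilde x_B\ge0$. We add three operations.

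**Margins.** Each cone receives a dummy coordinate $\delta_k>0$, called its *margin*. It has a zero column and zero cost, so it is always nonbasic and does not change the problem. The axis variables of the basic solution are $u_0^k=(\delta_k^2+\|u^k\|^2)^{1/2}$. A feasible dictionary thus gives a feasible point of $\langle P\rangle$ with objective value

$$
\theta=c^Tx+d^Tu+h(u),\qquad h(u)=\sum_k h_k(u^k),\qquad h_k(u^k)=\sqrt{\delta_k^2+\|u^k\|^2}.\tag{2}
$$

**Exchanges without a move.** A basic $u_j$ may be exchanged with any nonbasic variable that has a nonzero coefficient in its row. Its current value becomes its displacement, and the basic solution is unchanged.

**Alignment.** An orthogonal change of the coordinates of $u^k$ preserves the form of $\langle P\rangle$. To *align* a dictionary, we apply a reflection in each cone so that $\tilde u^k=(\|\tilde u^k\|,0,\dots,0)$. The column space of $R$ is unchanged. Hence we can keep $B$ and find a new $B'$ by at most $m$ elimination steps.

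## 3. The Subproblems

Increasing a nonbasic $x_i$, or changing a nonbasic $v_j$ with a chosen sign, defines a direction $(w_x,w_u)$ through (1). Its subproblem has the two variables $t$ and $u_0$:

$$
\langle S\rangle\ \begin{cases}\text{minimize}&(c^Tw_x+d^Tw_u)\,t+u_0\\ \text{subject to}&\tilde x+tw_x\ge0,\quad u_0\ge h(\tilde u+tw_u).\end{cases}
$$

For $p=1$, this is the subproblem of [16] for the instance with the dummy coordinate, and it can be solved in closed form [16, Section 7]. For any $p$, our rule also supplies an explicit step that may replace an exact solution.

A *pivot* with step $t$ moves the point and updates the basis as in [16, Section 4]. If a basic $x_l$ blocks the step, it leaves the basis. Otherwise, an entering $x_i$ replaces a basic $u_j$ with $(w_u)_j\ne0$, while a step in $v_j$ changes only the displacement.

The next two examples show why the original procedure has to be modified.

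**Proposition 1.** *There is an instance with $p=1$ and a feasible dual, and an initial dictionary, from which the pivots of [16] converge to a nonoptimal point under every pivot rule. All the dictionaries generated have $\tilde x_B>0$ and $\tilde u\ne0$.*

**Proof:** Minimize $u_1+u_2+u_0$ subject to

$$
x=1+u_1+u_2\ge0,\qquad u_3=2(u_1-u_2),\qquad u_0\ge\|(u_1,u_2,u_3)\|.
$$

The objective equals $-1+x+u_0$, which gives a feasible dual solution. Let $x$ and $u_3$ be basic. Then

$$
f=u_1+u_2+\sqrt{u_1^2+u_2^2+4(u_1-u_2)^2}.
$$

For fixed $u_2>0$, this is strictly convex in $u_1$, and its derivative vanishes at $u_1=u_2/2$. The same holds with the indices interchanged. Starting from $(u_1,u_2)=(1,\frac12)$, exactly one subproblem is therefore nontrivial at each step. The iterates are $(\frac14,\frac12),(\frac14,\frac18),\dots$, the basis never changes, and $f\to0$. However, $f=-1+1/\sqrt2<0$ at the feasible point $(-\frac12,-\frac12)$. □

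**Proposition 2.** *Let $0<\epsilon<1/2$. Consider minimizing $u_0-\alpha(u_1+u_2)$ over $\mathcal K_3$, where $\alpha=(1-\epsilon)/\sqrt2$, starting from $u=(1,1)$. Without changes of coordinates, any sequence of exact subproblem solutions needs more than $1/(8\epsilon)$ pivots to reach accuracy $\epsilon$, whatever margins are used.*

**Proof:** The optimal value is $0$. Put $a=\alpha/\sqrt{1-\alpha^2}$, so that $1>a\ge(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$. A pivot in $u_1$ sets $u_1=a(\delta^2+u_2^2)^{1/2}\ge a|u_2|$, and symmetrically for $u_2$. After $t\le1/(8\epsilon)$ pivots, both coordinates are at least $a^t\ge3/4$. The objective is then at least $\epsilon(u_1+u_2)/\sqrt2>\epsilon$. □

## 4. The Pivot

In this section, $\theta=c^Tx+d^Tu+h(u)$, where $h:\mathbb R^r\to(-\infty,\infty]$ is any convex function. We are given a feasible dictionary with basic solution $(\tilde x,\tilde u)$.

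A *box* at $\tilde u$ consists of a positive vector $\rho$ and a number $\omega>0$ such that $h$ is twice continuously differentiable near $Q=\{u:\|u-\tilde u\|_\rho\le1\}$, and

$$
\rho_j\,|(\nabla^2h(u)w)_j|\le\omega\|w\|_\rho\qquad(u\in Q,\ w\in\mathbb R^r,\ 1\le j\le r).\tag{3}
$$

Put $g=\nabla h(\tilde u)$. Integrating (3), we obtain

$$
|\partial_jh(u)-g_j|\le\omega/\rho_j\qquad(u\in Q).\tag{4}
$$

We represent $u_j$ by two *cone columns* $\pm R_j$, named $j^\pm$, and $x_i$ by the *linear column* $A_i$. Their costs are

$$
\gamma_{j^\pm}=\pm(d_j+g_j)+2\omega/\rho_j,\qquad\gamma_i=c_i.
$$

We number the $2r$ cone columns first and the $n$ linear columns last. Initially, each $j\in B'$ is represented in the basis by $j^+$.

As in LP, a basis determines multipliers $y$ and reduced costs $\bar\gamma=\gamma-[R\ {-R}\ A]^Ty$. A nonbasic column $e$ determines a vector $w$ in the kernel of $[R\ {-R}\ A]$, with $w_e=1$ and all other nonbasic entries zero. It satisfies $\gamma^Tw=\bar\gamma_e$. Let $w_x$ be its linear part, and let $(w_u)_j=w_{j^+}-w_{j^-}$. The partner of a basic cone column has positive reduced cost. So if $\bar\gamma_e<0$, then $(w_x,w_u)$ is one of the directions of Section 3.

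**A Round**

- **STEP 1** If $\bar\gamma\ge0$, put $\pi=R^Ty-d$ and end the round. Otherwise, let $e$ be the least index with $\bar\gamma_e<0$, and compute $w$.
- **STEP 2** If $w_l<0$ for some cone column $l$, exchange $e$ with the least such $l$, without a move. Go to Step 1.
- **STEP 3** At the current point $(x,u)$, compute $\bar t=\sup\{t:x+tw_x\ge0\}$ and $t_Q=\sup\{t:u+tw_u\in Q\}$. If both are infinite, STOP; the problem is unbounded.
- **STEP 4** If $\bar t<t_Q$, pivot with step $\bar t$, which may be zero. The least blocking index leaves the basis. Go to Step 1.
- **STEP 5** Pivot with any step in $[0,\bar t]$ at which $\theta$ is no larger than at $t_Q$, and end the round.

We call the pivot of Step 5 *nonlinear*. It may use an optimal solution of $\langle S\rangle$, when one exists, or simply $t_Q$. Since $t_Q$ is finite there, $w_u\neq0$ and the pivot is well defined.

A round is not the simplex method on a fixed LP problem, because a basic cone column blocks at once, however far it has advanced. Its termination therefore needs a proof.

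**Lemma 3.** *A round has at most $2^{n+2r}$ pivots. At most $2^n+n$ of them move the point.*

**Proof:** Consider the pivots of Steps 2 and 4. We claim that if column $q$ enters at time $s_1$ and next leaves at time $s_2$, then a larger index enters at some time in $(s_1,s_2]$.

Suppose not. Let $\bar\gamma$ denote the reduced costs at time $s_1$, so that $\bar\gamma_q<0$ and $\bar\gamma_l\ge0$ for $l<q$. Let $w$ be a direction used at a time in $[s_1,s_2]$. Every $l>q$ with $w_l\ne0$ was basic at time $s_1$, and so has $\bar\gamma_l=0$. Hence

$$
0>\gamma^Tw=\bar\gamma^Tw=\bar\gamma_qw_q+\sum_{l<q}\bar\gamma_lw_l.\tag{5}
$$

At time $s_2$ we have $w_q<0$. Thus some $l^*<q$ has $\bar\gamma_{l^*}>0$ and $w_{l^*}<0$ at that time. If $l^*$ were a cone column, Step 2 would have chosen an index at most $l^*$ instead of $q$. So $l^*$ and $q$ are both linear columns.

Let $\Delta$ be the sum of the directions used in $[s_1,s_2]$, each multiplied by its step. Then $\Delta_q=0$, and (5) gives $\sum_{l<q}\bar\gamma_l\Delta_l\le0$.

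Every term of this sum is nonnegative. For a cone column, this is because positive steps occur only when $w_l\ge0$. A linear column with $\bar\gamma_l>0$ was nonbasic at time $s_1$, so $\Delta_l$ is the value of $x_l$ after time $s_2$.

It follows that $x_{l^*}=0$ after the pivot at time $s_2$. Then $l^*$ was a blocking index smaller than $q$, contrary to Step 4. This proves the claim.

If $E_q$ counts the entries of $q$, the claim gives $E_q\le1+\sum_{l>q}E_l$. So there are at most $2^{n+2r}-1$ entries in all, and at most $2^n-1$ entries of linear columns. Each execution of Step 4 removes a linear column, and hence occurs at most $n+2^n-1$ times. Step 5 adds at most one pivot. □

**Lemma 4.** *During a round, $\theta$ never increases, and each step taken in Step 4 is optimal for its subproblem. If the round stops in Step 3, then $\theta$ is unbounded below on $\mathcal F$. Otherwise, its final point $(x,u)$ satisfies one of the following.*

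*(a) The value of $\theta$ has decreased by at least $\omega$ (Step 5).*

*(b) We have $u\in Q$, $|\pi_j-g_j|\le2\omega/\rho_j$ for all $j$, and $(x,u)$ minimizes $c^Tx+(d+\pi)^Tu$ over $\mathcal F$ (Step 1).*

**Proof:** When Step 3 is reached, $w$ is nonnegative on the cone columns, so $w_{j^+}+w_{j^-}\ge|(w_u)_j|$. By $\gamma^Tw<0$ and (4), for every $u\in Q$,

$$
c^Tw_x+(d+\nabla h(u))^Tw_u<-\omega\sum_j|(w_u)_j|/\rho_j\le-\omega\|w_u\|_\rho.\tag{6}
$$

The left-hand side is the slope of $\theta$. With convexity, this proves the first sentence. If $\bar t=t_Q=\infty$, then $w_u=0$, $w_x\ge0$ and $c^Tw_x<0$, which proves the second.

If Step 5 is reached, integrate (6) along all the moves of the round, taking the last one up to $t_Q$. This path joins $\tilde u$ to the boundary of $Q$, so its length in $\|\cdot\|_\rho$ is at least $1$. This gives (a).

If the round ends in Step 1, then $0\le\bar\gamma_{j^\pm}=\pm(g_j-\pi_j)+2\omega/\rho_j$. Moreover, $s=c-A^Ty$ satisfies $s\ge0$ and $s_B=0$. On $\mathcal F$ we have $c^Tx+(d+\pi)^Tu=b^Ty+s^Tx$, and $s^Tx=0$ at the current point. This gives (b). □

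**Remark.** If monotonicity within a round is not required, one may instead minimize $\gamma^T(v^+,v^-,x)$ subject to $(x,\tilde u+v^+-v^-)\in\mathcal F$ and $0\le v^\pm\le\rho$. An optimal vertex has $v_j^+v_j^-=0$, and by (4) it lowers $\theta$ by at least $\omega\sum_j(v_j^++v_j^-)/\rho_j$. If an upper bound is active, (a) holds. Otherwise the upper bounds can be dropped, and LP duality gives (b). So a round can also be carried out with any finite simplex rule, for instance the subexponential randomized rule of Kalai [12].

## 5. The Optimality

We now construct a box for one cone and estimate the vector $\pi$ of outcome (b). The margin makes a separate treatment of the apex unnecessary. In this section we omit the index $k$, except in the dimension $r_k$.

Let $h(u)=(\delta^2+\|u\|^2)^{1/2}$, $\tilde u=(a,0,\dots,0)$ with $a\ge0$, and $0<\nu\le\delta$. Define

$$
H=h(\tilde u),\qquad\mu=\delta^2/H,\qquad\lambda=\max(\mu,\nu)\le H,
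$$

$$
\rho_1=\frac{H}{20r_k}\sqrt{\frac\nu\lambda},\qquad\rho_j=\frac1{20}\sqrt{\frac{\nu H}{r_k}}\quad(j\ge2),\qquad\omega=\frac{\nu}{200r_k}.\tag{7}
$$

**Lemma 5.** *The pair $(\rho,\omega)$ is a box at $\tilde u$. If $u\in Q$ and $|\pi_j-g_j|\le2\omega/\rho_j$ for all $j$, then*

$$
h(u)\le1.1H,\qquad h(u)-\pi^Tu\le2\lambda,\qquad1-\|\pi\|\ge\frac{2\mu-\lambda}{4H}\ge-\frac{\nu^2}{32\delta^2}.
$$

**Proof:** Write $u_\perp$ for the components with $j\ge2$. Let $u\in Q$ and $\|w\|_\rho\le1$. Then $\|u_\perp\|^2$ and $\|w_\perp\|^2$ are at most $\nu H/400$, and $\|u-\tilde u\|$ and $\|w\|$ are at most $H/10$. In particular, $0.9H\le h(u)\le1.1H$.

The Hessian is $I/h-uu^T/h^3$. For $j\ge2$,

$$
|(\nabla^2h\,w)_j|\le\rho_j\left(\frac1h+\frac{\|w\|}{h^2}\right)\le\frac{2\rho_j}H=\frac\omega{\rho_j}.
$$

For $j=1$, we use $\delta^2+\|u_\perp\|^2\le1.01\lambda H$ and $|u_1|\le h$ to get

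$$
|(\nabla^2h\,w)_1|=\frac{|(\delta^2+\|u_\perp\|^2)w_1-u_1u_\perp^Tw_\perp|}{h^3}
\le\frac{1.01H^2\sqrt{\nu\lambda}}{20h^3}+\frac{\nu H}{400h^2}\le\frac{\sqrt{\nu\lambda}}{10H}=\frac\omega{\rho_1}.
$$

This proves (3).

Since $g=(a/H,0,\dots,0)$, we have $|\pi_1-a/H|\le\lambda/(5H)$ and $\|\pi_\perp\|^2\le\nu/(25H)$. Thus $h(\tilde u)-\pi^T\tilde u\le\mu+\lambda/5$. By (4), $|\partial_jh-\pi_j|\le3\omega/\rho_j$ on $Q$, so passing from $\tilde u$ to $u$ adds at most $3r_k\omega=3\nu/200$. This gives the bound $2\lambda$.

Next, $a^2/H^2=1-\mu/H$ yields

$$
\|\pi\|^2\le1-\frac\mu H+\left(\frac25+\frac1{25}+\frac1{25}\right)\frac\lambda H\le1-\frac{2\mu-\lambda}{2H}.
$$

The first bound on $1-\|\pi\|$ follows from $1-\|\pi\|\ge(1-\|\pi\|^2)/2$. The last inequality is clear if $\lambda=\mu$. If $\lambda=\nu$, it follows by minimizing $\delta^2z^2/2-\nu z/4$ over $z=1/H$. □

## 6. A Globally Convergent Algorithm

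The algorithm keeps a tolerance $T$, which is shared among the cones as $\tau_k=r_kT/r$.

**Decreasing Margin Strategy (DMS)**

- **STEP 0** A feasible dictionary and a number $T_0>0$ are given. Put $T=T_0$ and $\delta_k=\tau_k$.
- **STEP 1** Align the dictionary. For each cone, compute $H_k$ and the box (7) with $\nu=\tau_k/10$. Perform a round.
- **STEP 2** If the outcome is (b), replace each $\delta_k^2$ by $\min(\delta_k^2,\tau_kH_k)$, and then replace $T$ by $7T/8$.
- **STEP 3** Go to Step 1.

Since $H_k\ge\delta_k$, the inequality $\delta_k\ge\tau_k$ is preserved, so Lemma 5 always applies. All the cones have the same value $\omega=T/(2000r)$, and hence their boxes together form a box for the function $h$ in (2).

Let $f_0$ be the value of $f$ at the initial basic solution. After Step 0 we have $\theta\le f_0+T_0$.

**Theorem 6.** *Start DMS from any feasible dictionary of $\langle P\rangle$, with any $T_0>0$. If it stops, then $\langle P\rangle$ is unbounded. Otherwise, the following hold.*

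*(1) The iterates are feasible. Their objective values are nonincreasing and converge to the infimum of $\langle P\rangle$, even if it is $-\infty$ or is not attained. Every accumulation point is optimal.*

*(2) Let $(\hat x,\hat u)\in\mathcal F$ be arbitrary, let $\hat f=f(\hat x,\hat u)$, and put*

$$
\kappa=\max\Big\{1,\ \frac{f_0-\hat f}{T_0},\ \frac1{T_0}\sum_k\|\hat u^k\|\Big\}.
$$

*For every $\epsilon>0$, we have $\theta\le\hat f+\epsilon$ after $O(\kappa r\log(2+\kappa T_0/\epsilon))$ rounds, where the implied constant is absolute. Apart from the alignment, each round has at most $2^{n+2r}$ pivots, of which at most one is nonlinear.*

In particular, the objective values converge linearly whenever an optimal solution exists. If $T_0=M$ bounds both the initial gap and $\sum_k\|\hat u^k\|$ for some optimal solution, then $\kappa=1$, and $O(r\log(2+M/\epsilon))$ nonlinear pivots suffice. On the instance of Proposition 2, DMS with $T_0=1$ needs $O(\log(1/\epsilon))$ pivots.

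**Proof:** Feasibility is preserved by every step, and lowering a margin lowers $\theta$. So monotonicity and the statement on unboundedness follow from Lemma 4. The bound on a round is Lemma 3. The rest of (1) follows from (2), because $(\hat x,\hat u)$ is arbitrary and the feasible region is closed.

To prove (2), call the rounds with a common value of $T$ a *stage*. Put

$$
\Gamma=\theta-\hat f,\qquad V=\sum_k\frac{\tau_k^2\,\|\hat u^k\|}{\delta_k^2}.
$$

The quantity $V$ is constant within a stage. It will bound the error caused by margins that are too small. We claim that every stage that begins with $\Gamma>0$ begins with

$$
\Gamma\le12\kappa T,\qquad V\le3200\kappa T.\tag{8}
$$

Initially, $\Gamma\le2\kappa T_0$ and $V=\sum_k\|\hat u^k\|\le\kappa T_0$.

Suppose that (8) holds and that the stage ends with outcome (b) at $(x,u)$. Let $H_k,\mu_k,\lambda_k$ belong to its last round, and let $\Gamma$ now denote the gap before Step 2. By (b),

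$$
\hat f\ge c^T\hat x+(d+\pi)^T\hat u+\sum_k(1-\|\pi^k\|)\|\hat u^k\|
\ge c^Tx+(d+\pi)^Tu+\sum_k(1-\|\pi^k\|)\|\hat u^k\|.
$$

Subtracting this from $\theta$ and using Lemma 5, we get

$$
\Gamma+\sum_k(1-\|\pi^k\|)\|\hat u^k\|\le2\sum_k\lambda_k.\tag{9}
$$

Let $J=\{k:\mu_k>\tau_k\}$ be the set of cones whose margins are lowered, and put

$$
X=\sum_{k\in J}(\mu_k-\tau_k),\qquad Y=\sum_{k\in J}\frac{\tau_k\|\hat u^k\|}{H_k}.
$$

We have $\sum_k\lambda_k\le T+X$. For $k\in J$, we have $\lambda_k=\mu_k$, and Lemma 5 gives $1-\|\pi^k\|\ge\tau_k/(4H_k)$. For the other cones, it gives $1-\|\pi^k\|\ge-\tau_k^2/(3200\delta_k^2)$. Hence (8) and (9) imply

$$
\Gamma+\frac Y4\le2T+2X+\frac V{3200}\le3\kappa T+2X.\tag{10}
$$

For $k\in J$, Step 2 lowers $h_k(u^k)$ by at least

$$
\frac{\delta_k^2-\tau_kH_k}{2h_k(u^k)}\ge\frac{\mu_k-\tau_k}{3},
$$

because $h_k(u^k)\le1.1H_k$. Let primes denote values after Step 2. By (10),

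$$
\Gamma'\le\Gamma-\frac X3\le\frac56\Gamma+\frac{\kappa T}2\le\frac{21}2\kappa T=12\kappa T'.
$$

If $\Gamma'>0$, then $X<3\Gamma\le36\kappa T$, and (10) gives $Y\le300\kappa T$. Since $(\delta_k')^2=\tau_kH_k$ for $k\in J$, we obtain

$$
V'\le\left(\tfrac78\right)^2(V+Y)\le\tfrac78\cdot3500\,\kappa T'\le3200\kappa T'.
$$

This proves (8) by induction.

Every round with outcome (a) lowers $\Gamma$ by at least $T/(2000r)$. By (8), at most $24000\kappa r+1$ rounds of a stage begin with $\Gamma>0$. After $s$ stages, $\Gamma\le12\kappa T_0(7/8)^s$. These two bounds prove (2). □

## 7. The Case of General Cones

We now allow all the cone variables to occur in the equations:

$$
\langle P'\rangle\ \begin{cases}\text{minimize}&c^Tx+d^Tu\\ \text{subject to}&(x,u)\in\mathcal F,\quad u^k\in\mathcal K_{r_k}\quad(k=1,\dots,p),\end{cases}
$$

where $r_k\ge2$ and $r=\sum_kr_k$. Let $\theta^*$ be its infimum. Write $\det(z_0,z)=z_0^2-\|z\|^2$, and put

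$$
\Phi(u)=\prod_k(\det u^k)^{r_k/(2r)},\qquad h(u)=\frac{\eta}{\Phi(u)},\qquad\theta=c^Tx+d^Tu+h(u),
$$

with $h=\infty$ outside the interior of the cones. The function $\Phi$ is a weighted geometric mean of the concave functions $\sqrt{\det u^k}$, so $h$ is convex. The number $\eta>0$ replaces the margins.

To align at an interior point $\tilde u^k=(z_0,z)$, take a unit vector $\zeta$ with $z=\|z\|\zeta$, and complete $(1,\pm\zeta)/\sqrt2$ to an orthonormal basis. In these coordinates, $\det u^k=2u_1u_2-\|u_\perp\|^2$ and $\tilde u^k=(a_1,a_2,0)$ with $a_1,a_2>0$. We describe the box in the scaled coordinates

$$
\xi_1=u_1/a_1,\qquad\xi_2=u_2/a_2,\qquad\xi_\perp=u_\perp/\sqrt{2a_1a_2}.
$$

This is legitimate, since (3) and outcome (b) are invariant under scaling of coordinates. With $\alpha=1/100$ and $H=h(\tilde u)$, we take

$$
\rho_1=\rho_2=\frac\alpha{r_k},\qquad\rho_j=\frac\alpha{\sqrt{r_k}}\quad(j\ge3),\qquad\omega=\frac H{4000r}.
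$$

The algorithm repeatedly aligns, performs a round, and halves $\eta$ if the outcome is (b).

**Theorem 7.** *Assume that, on the feasible region of $\langle P'\rangle$, we have $\|u\|\le M$ and the objective varies by at most $M$. Start with $\eta=M^2$ and a feasible dictionary whose cone part $u_{\rm in}$ is interior to the cones. Then all the iterates are feasible, and after $t$ rounds,*

$$
c^Tx+d^Tu-\theta^*\le\theta-\theta^*\le\frac{2M^2}{\Phi(u_{\rm in})}\Big(1-\frac1{48000r}\Big)^t.
$$

**Proof:** We first check (3). In cone $k$, put

$$
q_k=\xi_1\xi_2-\|\xi_\perp\|^2,\qquad\beta_k=\frac{Hr_k}{2r},\qquad\phi_k=\frac{h}{Hq_k}.
$$

Then $h=H\prod_kq_k^{-r_k/(2r)}$ and $\omega=5\alpha^2\beta_k/r_k$. The gradient of $h$ in this cone is $\beta_k\phi_k(-\xi_2,-\xi_1,2\xi_\perp)$. On $Q$ we have $0.98\le q_k\le1.01^2$, and so $0.99\le h/H\le1.02$ and $\phi_k\le1.05$.

Let a dot denote differentiation along $w$ with $\|w\|_\rho\le1$. Then $|\dot q_k|\le2.04\alpha$. Hence $|\dot q_k/q_k|\le2.1\alpha$, $|\dot h/h|\le1.05\alpha$ and $|\dot\phi_k/\phi_k|\le3.15\alpha$. So the derivatives of the first two gradient components are at most $5\alpha\beta_k$ in absolute value, and those of the others are at most $3\beta_k\rho_j$. Multiplying by $\rho_j$ gives (3).

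Next, consider outcome (b), with final point $(x,u)$. In cone $k$, the numbers $-\pi_1,-\pi_2$ lie in $[0.9\beta_k,1.1\beta_k]$, and $\|\pi_\perp\|\le0.1\beta_k$. As $u\in Q$ and $\sum_k\beta_k=H/2$, we get $-\pi^Tu\le1.12H$. Also, every $\xi$ in cone $k$ satisfies

$$
-(\pi^k)^T\xi\ge1.7\beta_k\sqrt{\xi_1\xi_2}\ge1.7\beta_k\sqrt{q_k}.
$$

By the weighted arithmetic-geometric mean inequality, every feasible $(\hat x,\hat u)$ therefore satisfies $-\pi^T\hat u\ge0.85H\Phi(\hat u)/\Phi(\tilde u)$. Combining these bounds with (b) and $h(u)\le1.02H$, we obtain

$$
\theta-(c^T\hat x+d^T\hat u)+0.85H\,\frac{\Phi(\hat u)}{\Phi(\tilde u)}\le2.2H.\tag{11}
$$

We claim that $h\ge(\theta-\theta^*)/12$ at the start of every round. Before the first halving, this holds because $\Phi\le M$ gives $h\ge M\ge c^Tx+d^Tu-\theta^*$.

Now consider a halving. By (11), $\theta-\theta^*\le2.2H$. Every later iterate $(\hat x,\hat u)$ has linear objective value at most this $\theta$, so (11) also gives $\Phi(\hat u)\le2.6\Phi(\tilde u)$. Until the next halving, the new function $h$ is thus at least $H/5.2$ at the iterates. Since $2.2\cdot5.2<12$, the claim follows.

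Each round lowers $\theta$ by at least $\omega$. In case (a) this is Lemma 4, and in case (b) the halving gains at least $0.49H$. By the claim, $\omega\ge(\theta-\theta^*)/(48000r)$. Finally, the initial gap is at most $M+M^2/\Phi(u_{\rm in})\le2M^2/\Phi(u_{\rm in})$. □

## 8. The Case $n=0$

When there are no linear variables, a well-conditioned basis makes the rounds short. Here we count every exchange, every elimination step and every move as a pivot.

**Lemma 8.** *Let $n=0$, and let a box be given. With $O((m+1)\log(m+2))$ pivots, none of which increases $\theta$, we can either lower $\theta$ by at least $\omega/4$ or reach outcome (b).*

**Proof:** Select $m$ of the scaled columns $\rho_jR_j$ greedily, each time taking one farthest from the span of those already selected. Let $\sigma_1,\dots,\sigma_m$ be these distances. The selected columns have absolute determinant $\prod_i\sigma_i$. In their Gram–Schmidt coordinates, the $i$-th entry of every scaled column has absolute value at most $\sigma_i$. So every scaled basis has absolute determinant at most $m!\prod_i\sigma_i$.

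While some $i\in B'$ and $j\in N'$ satisfy $|D_{ij}|\rho_j>2\rho_i$, exchange them. This more than doubles the absolute determinant. After at most $\log_2m!$ exchanges, we have $|D_{ij}|\rho_j\le2\rho_i$ for all $i,j$.

Keeping this basis, repeat the following at most $4m+2$ times. At the current point $u$, put

$$
y=G^{-T}(d+\nabla h(u))_{B'},\qquad\pi=R^Ty-d.
$$

The function $(d+\pi)^Tu$ is constant on $\mathcal F$. If $\rho_j|\partial_jh(u)-\pi_j|\le\omega$ for all $j$, then (b) holds by (4), and we stop.

Otherwise, a violating index $j$ is nonbasic. Scale its direction $w$ so that $|w_j|=\rho_j$, and choose the sign so that the slope $(\partial_jh(u)-\pi_j)w_j$ of $\theta$ is less than $-\omega$. We have $\|w\|_\rho\le2$ and $\sum_i|w_i|/\rho_i\le2m+1$. By (3), $w^T\nabla^2h\,w\le(4m+2)\omega$ on $Q$.

Pivot with step $1/(8m+4)$. This moves $u$ by at most $1/(4m+2)$ in $\|\cdot\|_\rho$, so all these steps stay in $Q$. The slope remains below $-\omega/2$, and $\theta$ drops by at least $\omega/(16m+8)$. After $4m+2$ such pivots, the total decrease is at least $\omega/4$. □

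**Theorem 9.** *Perform the rounds as in Lemma 8.*

*(1) For $\langle P\rangle$ with $n=0$, in the notation of Theorem 6, DMS reaches $\theta\le\hat f+\epsilon$ within*

$$
O\big(\kappa r^2\log(r+1)\log(2+\kappa T_0/\epsilon)\big)\ \text{ pivots}.
$$

*(2) Let $\langle P'\rangle$ have $L=n+r$ variables. Assume that its feasible points have norm at most $M$ and that their objective values differ by at most $M$. Suppose that a feasible point is given at which all $x_i$ and all $\sqrt{\det u^k}$ are at least $\sigma>0$. If the $x_i$ are treated as cones, the algorithm of Section 7 finds a feasible point within $\epsilon$ of the optimal value in*

$$
O\big(L^2\log L\,\log(2+M^2/(\sigma\epsilon))\big)\ \text{ pivots}.
$$

*The number of arithmetic operations and root extractions is at most $O(r^2)$, respectively $O(L^2)$, times these bounds.*

**Proof:** In the proofs of Theorems 6 and 7, outcome (a) is used only through its decrease $\omega$. Replacing it by $\omega/4$ changes the number of rounds by a constant factor. Since $m\le r$ when $n=0$, this proves (1).

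For (2), replace $x_i\ge0$ by $(x_i,x_i')\in\mathcal K_2$ and the equation $x_i'=0$. The new problem has no linear variables, has at most $2L$ variables, and satisfies $\Phi(u_{\rm in})\ge\sigma$. Now apply Theorem 7 and Lemma 8.

Each alignment of the data, Gram–Schmidt step, elimination step, exchange and pricing costs a number of operations at most quadratic in the number of variables. □

The steps of Lemma 8 are shorter than the optimal ones. One may instead solve the first subproblem exactly, whenever its minimum is attained, and end the round there. This gains at least $\omega/(16m+8)$, so the bounds of Theorem 9 grow only by a factor $O(r)$, respectively $O(L)$.

## 9. Concluding Remarks

With margins, alignment and exchanges without a move, the pivoting procedure of [16] converges without any nondegeneracy assumption, for any number of cones. Propositions 1 and 2 show that the unmodified procedure can fail, and that exact subproblems in fixed coordinates cannot give our rate.

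We do not obtain finite termination, our constants are far from optimized, and we have not tested the algorithms numerically. When the nonbasic linear variables are kept at zero, only the number of nonlinear pivots is shown to be polynomial. By the remark in Section 4, a polynomial pivot rule for LP would make the total polynomial as well, at the price of monotonicity within a round. It would also be interesting to remove the boundedness assumption from Theorem 7.
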